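# Reusing Trajectories in Natural Policy Gradient against Adaptive Adversaries: Order-Optimal Regret from Trajectory-Level Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning in kernel Markov decision processes with unknown transitions. The learner observes one number per episode, and an adversary chooses the rewards after seeing the entire past. Such an adversary can exploit any estimate built from earlier trajectories. We propose a natural policy gradient method that reweights trajectories to a frozen policy and reuses them in two directions: earlier episodes guide play, and later episodes supply the inverse Fisher matrix. For every bounded kernel with information gain $\gamma$, its regret over $K$ episodes of length $H$ is $O(H^{7/2}\sqrt{\gamma K\log(|\mathcal A|/\delta)})$ with probability $1-\delta$. This is the rate of kernel bandits, up to the horizon factor. The method runs in polynomial time and needs no simulator. In self-play it learns from intransitive preferences at the same rate.

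## 1 Introduction

In many reinforcement learning problems the agent receives a single number per episode, such as a final score or a comparison of two trajectories. The rule producing this number may react to the agent. This happens when there is a competitor, and it is inherent in self-play. The corresponding model is a Markov decision process (MDP) with aggregate bandit feedback and an adaptive adversary.

For linear MDPs of dimension $d$ [8], work on adversarial rewards [17, 16] led to regret $\tilde O(\sqrt{d^7H^7K})$ with an inefficient algorithm and $\tilde O(K^{3/4})$ with an efficient one. Those bounds of [16] assume per-step feedback and an oblivious adversary. Liu, Wei and Zhou [15] recently attained the optimal order in $K$ efficiently, also under aggregate feedback. Kulkarni et al. [11] attained it against an oblivious adversary. The tabular case with per-step feedback is settled up to logarithms [13].

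In kernel MDPs the dimension is replaced by the information gain $\gamma$, which typically grows as a power of $K$. The exponent of $\gamma$ then decides whether a bound is sublinear at all. Optimistic value iteration guarantees no better than $\gamma\sqrt K$ [28], whereas kernel bandits admit $\sqrt{\gamma K}$ even with adversarial rewards [7, 29]. Vakili [24] asked whether MDPs admit the bandit rate, and Hu and Simchi-Levi [6] recently obtained minimax rates for Sobolev kernels. Pavlovic, Vakili and Zhao [20] note that the partitioning methods behind earlier order-optimal bounds are incompatible with trajectory-level feedback. We answer the following question affirmatively.

> Is regret $\tilde O(\mathrm{poly}(H)\sqrt{\gamma K})$ attainable for every kernel, when the feedback is trajectory-level and the rewards adapt to the learner?

To our knowledge, no such bound was known even in finite dimension.

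Our starting point is the analysis of trajectory reuse by Lin, Wang and Zhou [14]. They reweight past trajectories by importance sampling and control the resulting dependence by comparing with a process whose policy is frozen. The remaining error telescopes. Their analysis requires the Fisher and gradient estimators to be independent, and it does not reuse samples inside the matrix inverse. We freeze the policy within the algorithm. Independence is then available even against an adaptive adversary, provided that the Fisher samples come *after* the gradient samples.

Several other ingredients are borrowed. Schneider and Zimmert [22] make data look as if they came from a policy snapshot. Our use of later episodes is in the spirit of the deliberate delays of [11]. We also use the Vovk–Azoury–Warmuth forecaster [26, 2], exchangeability arguments for least squares [5], and dilated bonuses [17] with optimistic termination [3, 19]. Differencing out action-independent rewards goes back to [10, 12].

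The paper makes three contributions.

1. We construct a natural gradient estimator whose bias and mean squared error are both of the order of the leverage, however adaptively the rewards are chosen.
2. We prove an order-optimal, high-probability regret bound for every bounded kernel.
3. We deduce the same rate for learning from pairwise preferences, which need not be transitive.

Section 2 presents the model and the algorithm, Section 3 the regret analysis, and Section 4 the application to preferences. Section 5 concludes. The lemmas are proved in the appendix.

## 2 Problem Formulation and Algorithm Design

### 2.1 Preliminaries: Kernel MDPs with Adaptive Rewards

Consider an episodic MDP with a standard Borel state space $\mathcal S$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, and horizon $H$. The initial distribution $\rho_0$ and the transition kernels $P_h$ are unknown. The learner knows a feature map $\phi$ from $\mathcal S\times\mathcal A$ into the unit ball of a separable Hilbert space. We write $x^\top w$ for the inner product, $xx^\top$ for the rank-one operator, and $[\cdot]_c$ for clipping to $[-c,c]$.

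Before episode $k$, an adversary chooses rewards $r_k=(r_{k,h})_{h\le H}$. It may use everything that has happened so far, including the learner's past random draws. Let $\mathcal F_{k-1}$ contain this history and $r_k$. The learner then generates a trajectory $\tau_k$ and observes it, together with one number $y_k$ whose mean is the total reward of $\tau_k$.

Let $J(\pi;r)$ be the expected total reward of a policy $\pi$. The regret is
$$\mathrm{Reg}_K=\sup_\pi\sum_{k=1}^KJ(\pi;r_k)-\sum_{k=1}^K\mathbb E[y_k\mid\mathcal F_{k-1}].$$
The supremum is taken after the rewards are realized. Throughout, $\mathbb E_\pi$ integrates over a fresh trajectory of $\pi$ with the integrand held fixed, and $C$ denotes an absolute constant.

### 2.2 Preliminaries: Natural Policy Gradient

For a Markov policy $\pi$, let $Q_h$ be its action-value function and $A_h$ its advantage function. In our model $Q_h=\phi^\top\vartheta$ for some vector $\vartheta$. Define the difference features
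$$x(s,a,a')=\tfrac12\big(\phi(s,a)-\phi(s,a')\big).$$
Then $A_h(s,a)=2\sum_{a'}\pi_h(a'|s)\,x(s,a,a')^\top\vartheta$.

When $a,a'$ are independent draws from $\pi_h(\cdot|s)$, the matrix $\mathbb E[xx^\top]$ is half the Fisher matrix of the log-linear family through $\pi$. Regression on difference features therefore estimates the natural gradient [9], and the corresponding step multiplies $\pi_h$ by $e^{\alpha A_h}$.

### 2.3 Natural Policy Gradient with Two-Way Reuse

The algorithm takes a confidence level $\delta\in(0,1)$ and the constants $R,\gamma$ of Assumption 1 below. Put $\iota=\log(|\mathcal A|/\delta)$ and $n^*=\sqrt{\gamma K/(H\iota)}$. If $n^*\notin[1,K]$, our regret bound is trivial and any policy may be played. Otherwise let $n$ be the largest number of the form $2^i-1$ not exceeding $n^*$, and set
$$T=\lfloor K/n\rfloor,\quad \varepsilon=\frac nK,\quad\lambda=\frac{\varepsilon}{R^2},\quad M=600H,\quad\alpha=\frac1{20HM^2}.$$
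Also let $M_{H+1}=0$ and $M_h=(1+1/H)(M_{h+1}+203)$, so that $M_h\le M$.

There are $T$ epochs of $n$ episodes. Epoch $t$ has a frozen policy $\pi_t$, and we number its episodes $j=1,\dots,n$.

**Playing an epoch.** Each episode draws a role uniformly from $\{\text{plain},\text{tilted}\}\times[H]$. A plain episode follows $\pi_t$. For each step $h$ we keep a sequence $(z_j,p_j,Y_j)$, whose entries are zero unless episode $j$ has role $(\text{tilted},h)$. For an index set $\mathcal B$, write
$$W_{\mathcal B}(x)=\lambda I+xx^\top+\sum_{i\in\mathcal B}z_iz_i^\top .$$
An episode with role $(\text{tilted},h)$ follows $\pi_t$ except at step $h$. There it draws $a^+,a^-$ independently from $\pi_{t,h}(\cdot|s_h)$ and computes
$$z_j=x(s_h,a^+,a^-),\qquad p_j=\frac14\Big[z_j^\top W_{[j-1]}(z_j)^{-1}\sum_{i<j}Y_iz_i\Big]_2. \tag{1}$$
It draws a sign $\sigma=\pm$ with probabilities $(1\pm p_j)/2$ and plays $a^\sigma$. At the end of the episode it records
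$$Y_j=\frac{\sigma y_j}{1+\sigma p_j}. \tag{2}$$
The factor $1/(1+\sigma p_j)$ is the importance weight back to the frozen policy.

**Estimating the advantage.** For $N=1,\dots,(n+1)/2$, let $m=m(N)$ be the smallest power of two with $m\ge N$. Let $\mathcal B_N=\{n-2m+2,\dots,n-m+1\}$, and let $\mathcal C_N$ be the last $N-1$ episodes of the epoch. Every episode of $\mathcal C_N$ comes after every episode of $\mathcal B_N$. With $\omega_1=1/n$ and $\omega_N=2/n$ for $N\ge2$, define
$$\hat\mu_N(x)=\frac N{m}\sum_{j\in\mathcal B_N}Y_j\,x^\top W_{\mathcal C_N\cup\{j\}}(x)^{-1}z_j,\qquad\hat\mu=\sum_N\omega_N\hat\mu_N.$$
Writing $x=x(s,a,a')$, the advantage estimate and its leverage are
$$\hat A_{t,h}(s,a)=2\sum_{a'}\pi_{t,h}(a'|s)\,[\hat\mu(x)]_2,\qquad v_{t,h}(s,a)=\sum_{a'}\pi_{t,h}(a'|s)\,\frac1n\sum_{N=1}^nx^\top W_{[N]}(x)^{-1}x. \tag{3}$$
We have $|\hat A|\le4$ and $v\in[0,1]$. Since $\hat\mu$ is odd, $\sum_a\pi_{t,h}(a|s)\hat A_{t,h}(s,a)=0$. The exploration bonus is
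$$b_{t,h}(s,a)=200\,v_{t,h}(s,a)+2\alpha\sum_{a'}\pi_{t,h}(a'|s)\hat A_{t,h}(s,a')^2\ \in[0,201]. \tag{4}$$

**Estimating future bonuses.** Through the rewards, $b_t$ may depend on all trajectories of epoch $t$. Epoch $t$ therefore evaluates the previous bonus $b_{t-1}$.

Let $f_j=\phi(s_h,a_h)$ if episode $j$ has role $(\text{plain},h)$, and $f_j=0$ otherwise. For $x=\phi(s,a)$, put
$$\widetilde W=\lambda I+xx^\top+\sum_jf_jf_j^\top,\qquad \ell_{t,h}(s,a)=x^\top\widetilde W^{-1}x\in[0,1].$$
Along a trajectory $\tau$, define $G_{H+1}(\tau)=0$ and
$$G_h(\tau)=\big(1+\tfrac1H\big)\big[b_{t-1,h}+(1-\ell_{t,h})G_{h+1}(\tau)+\ell_{t,h}(M_{h+1}+2)\big], \tag{5}$$
with $b$ and $\ell$ evaluated at $(s_h,a_h)$. By induction, $0\le G_h\le M_h$. The estimate of future bonuses is
$$\hat F_{t,h}(s,a)=\Big[x^\top\widetilde W^{-1}\Big(\sum_jG_{h+1}(\tau_j)f_j+(M_{h+1}+1)x\Big)\Big]_{M^2}. \tag{6}$$

**Algorithm 1: Natural Policy Gradient with Two-Way Reuse**

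1. Let $\pi_1$ be uniform and $b_0=0$.
2. For $t=1,\dots,T$:
   - 2.1 Play $n$ episodes using (1) and (2).
   - 2.2 Form $\hat A_t$, $b_t$ and $\hat F_t$ by (3)–(6).
   - 2.3 Set $g_t=\hat A_t+b_{t-1}+\hat F_t$ and $\pi_{t+1,h}(a|s)\propto\pi_{t,h}(a|s)\,e^{\alpha g_{t,h}(s,a)}$.
3. Play arbitrarily in the remaining episodes, of which there are fewer than $n$.

### 2.4 Bias of an Estimator Reusing Earlier Samples

A scalar example shows why the order of the samples matters. Let $z$ be a fair Bernoulli variable and $Y=z\vartheta$. Let $S$ be the sum of $N-1$ other copies of $z$, with $N$ even. Estimate $\vartheta$ by $NzY/(S+z)$, read as zero when $z=0$. Given $S$ and $\vartheta$, its mean is $N\vartheta/(2S+2)$.

If the other copies are drawn later, then $\vartheta$ is independent of $S$ and the mean is $(1-2^{-N})\mathbb E\vartheta$. If they are drawn earlier, the adversary can take $\vartheta=1$ when $S<N/2$ and $\vartheta=-1$ otherwise. Then $\mathbb E\varthe\!ta=0$, but the estimator has mean $\mathbb E|N/(2S+2)-1|$, which is of order $N^{-1/2}$. With $N\approx\sqrt K$ this bias is $K^{-1/4}$, and we can afford only $K^{-1/2}$.

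Waiting for later samples has its own cost, because the frozen policy lags behind the rewards. The tilts in (1) recover that cost. They use earlier samples, but their analysis does not require unbiasedness.

### 2.5 Summary of Main Theoretical Results

1. With probability $1-\delta$, Algorithm 1 has regret $O(H^{7/2}\sqrt{\gamma K\iota})$ against every adaptive adversary (Theorem 1).
2. With one binary comparison per episode, self-play yields a policy that no other policy beats with probability above $\frac12+O(H^{7/2}\sqrt{\gamma\iota/K})$ (Theorem 2).

## 3 Regret Analysis

### 3.1 Regularity Conditions

**Assumption 1.** The following hold for known constants $R,\gamma\ge1$.

- (A.1.1) For $h<H$ and every bounded measurable $V$, we have $P_hV=\phi^\top w$ for some $w$ with $\|w\|\le R\|V\|_\infty$.
- (A.1.2) $r_{k,h}=\phi^\top\theta_{k,h}$ with $\|\theta_{k,h}\|\le R$. Moreover, $|\sum_{i\ge h}r_{k,i}(s_i,a_i)|\le1$ for every $h$ and every sequence of states and actions.
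- (A.1.3) $|y_k|\le1$. Given $\mathcal F_{k-1}$, the trajectory and the learner's draws, the mean of $y_k$ is $\sum_hr_{k,h}(s_h,a_h)$.
- (A.1.4) $\log\det(I+KR^2\,\mathbb E_\nu[\phi\phi^\top])\le\gamma$ for every distribution $\nu$ on $\mathcal S\times\mathcal A$.

Conditions (A.1.1) and (A.1.2) describe a kernel MDP with total reward normalized to one. Condition (A.1.3) permits bounded noise.

Condition (A.1.4) only names the information gain and does not restrict the kernel. In dimension $d$ one may take $\gamma=1+d\log(1+KR^2/d)$. In general one may take $\gamma=1+3\gamma_{\lceil KR^2\rceil}$, where $\gamma_m=\sup\log\det(I+\sum_{i\le m}\phi_i\phi_i^\top)$ over all choices of $m$ features (Appendix A.6).

### 3.2 Regret Bound by the Frozen-Policy Method

**Theorem 1.** Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Reg}_K\le CH^{7/2}\sqrt{\gamma K\log(|\mathcal A|/\delta)}.$$

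The proof compares actual play with the frozen policies. Let $\bar r_t$ be the average reward function of epoch $t$, and let $A_{t,h}$ be the advantage of $\pi_t$ under $\bar r_t$. Put
$$\mathcal V_t=\sum_h\mathbb E_{\pi_t}\big[A_{t,h}(s_h,a_h)^2\big].$$
The regret of the frozen policies contains a multiple of $n\sum_t\mathcal V_t$, which can be linear in $K$. We show that the tilts earn a larger multiple of the same random quantity.

Write $\mathbb E_t$ for expectation given the history before epoch $t$. Let $\phi^\top\vartheta_j$ be the step-$h$ action-value function of $\pi_t$ under the reward of episode $j$. By Assumption 1, we may take $\vartheta_j$ to be $\mathcal F_{j-1}$-measurable and in the convex set
$$\Theta=\{\theta:\ \|\theta\|\le2R,\ \ |x(s,a,a')^\top\theta|\le1\text{ for all }s,a,a'\}.$$
The first lemma says that reweighting gives a regression problem whose design the adversary cannot influence.

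**Lemma 1.** Condition on the history before epoch $t$.

(i) For each $h$, the vector $z_j$ is independent of $\mathcal F_{j-1}$, and its law does not depend on $j$. Also $|Y_j|\le2$ and $\mathbb E[Y_j\mid\mathcal F_{j-1},z_j]=z_j^\top\vartheta_j$.

(ii) Restoring the step index, $\mathbb E[y_j\mid\mathcal F_{j-1}]-J(\pi_t;r_j)=\sum_h\mathbb E[p_{j,h}Y_{j,h}\mid\mathcal F_{j-1}]$.

(iii) Both $\mathbb E_t\mathbb E_{\pi_t}v_{t,h}$ and $\mathbb E_t\mathbb E_{\pi_t}\ell_{t,h}$ are at most $2H\gamma/n$.

The next lemma is the central estimate. It bounds the bias by the leverage itself, rather than by its square root.

**Lemma 2.** Fix $(t,h,s,a)$ and let $u=\mathbb E_tv_{t,h}(s,a)$. At this point,
$$|\mathbb E_t[\hat A-A]|\le100(u+\varepsilon),\qquad\mathbb E_t(\hat A-A)^2\le700(u+\varepsilon).$$

For the bonuses, let $U_{t,h}(s)$ be the mean of $G_h$ when $\pi_t$ is run from $s$ at step $h$. Put $F_{t,h}=P_hU_{t,h+1}$, with $F_{t,H}=0$, and
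$$\bar F_{t,h}=(1-\ell_{t,h})F_{t,h}+\ell_{t,h}(M_{h+1}+1).$$
From (5) and $0\le F_{t,h}\le M_{h+1}$ we obtain
$$\bar F_{t,h}\ge F_{t,h}+\ell_{t,h},\qquad U_{t,h}(s)=\big(1+\tfrac1H\big)\sum_a\pi_{t,h}(a|s)\,(b_{t-1,h}+\bar F_{t,h}+\ell_{t,h})(s,a). \tag{7}$$

**Lemma 3.** Fix $(t,h,s,a)$ and let $\xi=\hat F-\bar F$. There is a σ-field $\mathcal G$, containing the history before epoch $t$ and making $\ell$ measurable, such that
$$|\xi|\le2M^2,\qquad|\mathbb E[\xi\mid\mathcal G]|\le\tfrac12\ell+4M^2\varepsilon,\qquad\mathbb E[\xi^2\mid\mathcal G]\le\tfrac54M^2\ell.$$

These estimates lead to the two halves of the comparison.

**Lemma 4.** With probability at least $1-\delta/2$, simultaneously for all policies $\pi$,
$$\sum_{t}\big[J(\pi;\bar r_t)-J(\pi_t;\bar r_t)\big]\le14\alpha\sum_t\mathcal V_t+C\Big(H^4\iota+\frac{H^3\gamma T}n\Big).$$

**Lemma 5.** Let $t(k)$ be the epoch of episode $k$. With probability at least $1-\delta/2$,
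$$\sum_{k\le nT}\big[\mathbb E[y_k\mid\mathcal F_{k-1}]-J(\pi_{t(k)};r_k)\big]\ge\frac n{128H}\sum_t\mathcal V_t-C\big(H\gamma T+n\iota+\sqrt{K\iota}\big).$$

**Proof of Theorem 1.** If $n^*\notin[1,K]$, the claim follows from $\mathrm{Reg}_K\le2K$. Otherwise $n^*/3\le n\le n^*$. Multiply Lemma 4 by $n$ and subtract Lemma 5. Since $14\alpha\le1/(128H)$, the coefficient of $\sum_t\mathcal V_t$ is nonpositive. The remaining episodes cost at most $2n$. Hence
$$\mathrm{Reg}_K\le C\Big(H^4n\iota+\frac{H^3\gamma K}n+\sqrt{K\iota}\Big)\le CH^{7/2}\sqrt{\gamma K\iota}.\qquad\blacksquare$$

### 3.3 Computation and Special Cases

Every operator in the algorithm is $\lambda I$ plus an operator of rank at most $n+1$, so it can be inverted through a Gram matrix. The labels $Y_j$ and $G_{h+1}(\tau_j)$ are computed once and stored. To evaluate $\pi_{t,h}(\cdot|s)$, one repeats Steps 2.2 and 2.3 at the single state $s$ for the earlier epochs. The number of arithmetic operations and kernel evaluations is therefore polynomial in $K$, $H$ and $|\mathcal A|$.

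Dividing the rewards by $H$ and taking $R=\sqrt d$ gives the following.

**Corollary 1.** Consider a linear MDP of dimension $d$ with the usual normalization [16] and per-step rewards in $[0,1]$. Under aggregate feedback and an adaptive adversary, with probability at least $1-\delta$ the regret is at most
$$CH^{9/2}\sqrt{dK\log(1+K)\log(|\mathcal A|/\delta)}.$$

The $d$-armed bandit is a special case, with regret $\Omega(\sqrt{dK})$ for $K\ge d$ [1]. Thus the dependence on $d$ and $K$ is optimal up to logarithms.

For a Matérn kernel of smoothness $\nu$ on a $D$-dimensional domain, the bound $\gamma=\tilde O(K^{D/(2\nu+D)})$ of [25] gives regret $\tilde O(K^{(\nu+D)/(2\nu+D)})$. This is the exponent of the bandit lower bound [21].

## 4 Learning from Pairwise Preferences

Suppose now that there are no rewards. In each episode the learner submits two trajectories, and the first is declared the winner with probability $\mathsf P(\tau,\tau')$. We extend $\mathsf P$ to policies and trajectory laws by averaging over independent trajectories.

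**Assumption 2.**

- (A.2.1) $\mathsf P(\tau,\tau')+\mathsf P(\tau',\tau)=1$.
- (A.2.2) For each $\tau'$, the map $\tau\mapsto2\mathsf P(\tau,\tau')-1$ is the total reward of a reward function satisfying (A.1.2), measurably in $\tau'$.

No utility function is assumed, and preferences may contain cycles. For example, (A.2.2) covers every preference between final state-action pairs for which the sections of $2\mathsf P-1$ have kernel norm at most $R$.

Let $\nu_k$ be the conditional law of the trajectory that Algorithm 1 generates in episode $k$. In self-play, the learner draws an independent second trajectory from $\nu_k$. It passes $y_k=1$ to the algorithm if the first trajectory wins, and $y_k=-1$ otherwise. This reduction is known [4, 27, 23]. The rewards it produces adapt to the learner, which is the situation covered by Theorem 1.

**Theorem 2.** Under (A.1.1), (A.1.4) and Assumption 2, with probability at least $1-\delta$,
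$$\sup_\pi\sum_{k=1}^K\Big(\mathsf P(\pi,\nu_k)-\frac12\Big)\le CH^{7/2}\sqrt{\gamma K\log(|\mathcal A|/\delta)}.$$

**Proof.** Average the reward in (A.2.2) over $\tau'\sim\nu_k$, and call the result $r_k$. It is determined by the past, and it satisfies (A.1.2) by convexity. The label $y_k$ satisfies (A.1.3). We have $J(\pi;r_k)=2\mathsf P(\pi,\nu_k)-1$, and (A.2.1) gives $\mathbb E[y_k\mid\mathcal F_{k-1}]=0$. Apply Theorem 1. ∎

In particular, the uniform mixture of $\nu_1,\dots,\nu_K$ is an approximate von Neumann winner. The bound involves the information gain of the kernel on single state-action pairs, although $\mathsf P$ is a function of two trajectories.

## 5 Conclusion

Kernel MDPs can be learned at the bandit rate, in polynomial time and with high probability, from one number per episode and against an adaptive adversary. Later trajectories make the natural gradient estimate nearly unbiased, and regression on earlier trajectories pays for the wait.

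We have not optimized the constants or the power of $H$. Theorem 2 does not cover a logistic link applied to the sum of per-step rewards, so we do not settle the question of [20] for that link.

## Appendix A: Technical Proofs

We use three elementary facts.

- **(F1)** If $|Z|\le c$ and $\mathbb EZ+\mathbb EZ^2/c\le\eta$, then $\mathbb Ee^{Z/c}\le e^{\eta/c}$. This follows from $e^y\le1+y+y^2$ for $|y|\le1$.
- **(F2)** If $Z_t\in[0,B]$ is adapted to the epochs and $\mathbb E_tZ_t\le\eta$, then $\sum_{t\le T}Z_t\le2T\eta+B\log(1/\delta')$ with probability at least $1-\delta'$. This follows from $e^y\le1+2y$ on $[0,1]$ and Markov's inequality.
- **(F3)** $(|y|-c)_+\le y^2/(4c)$ for $c>0$.

Recall that $\varepsilon=\lambda R^2\le1$ and $T\varepsilon\le1$.

### A.1 Proof of Lemma 1

(i) The role, the trajectory up to $s_h$ and the pair $a^\pm$ are generated from $\pi_t$ and the fixed dynamics. This proves the claim about $z_j$. Since $|p_j|\le1/2$, we have $|Y_j|\le2$.

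In an episode with role $(\text{tilted},h)$, condition on these variables and on $\mathcal F_{j-1}$. Let $L$ be the reward collected before step $h$, and let $Q^\pm=\phi(s_h,a^\pm)^\top\vartheta_j$. The conditional mean of $Y_j$ is
$$\sum_{\sigma=\pm}\frac{1+\sigma p_j}2\cdot\frac{\sigma(L+Q^\sigma)}{1+\sigma p_j}=\frac{Q^+-Q^-}2=z_j^\top\vartheta_j.$$
For any other role, both sides vanish.

(ii) Under the same conditioning, the mean of $y_j$ is $L+\frac12(Q^++Q^-)+p_jz_j^\top\vartheta_j$. The first two terms average to $J(\pi_t;r_j)$, which is also the value of a plain episode.

(iii) Let $\Sigma=\mathbb E_t[z_1z_1^\top]$. Each role has probability $1/(2H)$, so $\Sigma\preceq\frac1{2H}\mathbb E_{\pi_t}[\phi(s_h,a_h)\phi(s_h,a_h)^\top]$. Since $n/\lambda=KR^2$, condition (A.1.4) gives
$$\log\det\big(I+(n+1)\Sigma/\lambda\big)\le\gamma. \tag{8}$$
Add an independent copy $z_{n+1}$, and put $D_N=\det(I+\lambda^{-1}\sum_{i\le N}z_iz_i^\top)$. Then
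$$z_{N+1}^\top W_{[N]}(z_{N+1})^{-1}z_{N+1}=1-D_N/D_{N+1}\le\log(D_{N+1}/D_N).$$
By concavity of $\log\det$ and (8), the expected sum over $N\le n$ is at most $\gamma$. The vector $z_{N+1}$ is a fresh on-policy difference feature with probability $1/(2H)$, and is zero otherwise. Thus $\mathbb E_t\mathbb E_{\pi_t}v_{t,h}\le2H\gamma/n$.

The same argument applies to the $f_j$. Leverage decreases as samples are added, so $\ell_{t,h}$ is at most the corresponding average over $N$. ∎

### A.2 Proof of Lemma 2

All expectations are conditional on the history before the epoch. Fix a difference feature $x$. Let $u_N=\mathbb E[x^\top W^{-1}x]$, where $W=W_{\mathcal B}(x)$ contains $N$ independent samples. This sequence is nonincreasing. Put $\bar u=\frac1n\sum_{N=1}^nu_N$.

Fix $N$. For an independent copy $z$ of $z_1$, define
$$\Psi(\theta)=N\,\mathbb E_z\big[x^\top(W_{\mathcal C_N}(x)+zz^\top)^{-1}z\;z^\top\theta\big].$$
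This is linear in $\theta$, and it depends on the data only through $(z_i)_{i\in\mathcal C_N}$.

*Step 1: the mean of $\Psi$.* Fix a deterministic $\theta\in\Theta$ and put $\mu=x^\top\theta$. For any $W=W_{\mathcal B}(x)$, put $\chi=x^\top W^{-1}x\le1$. Then
$$x^\top W^{-1}\sum_{i\in\mathcal B}z_iz_i^\top\theta=\mu-\Delta,\qquad\Delta=\chi\mu+\lambda x^\top W^{-1}\theta. \tag{9}$$
Cauchy–Schwarz gives $\lambda|x^\top W^{-1}\theta|\le2\sqrt{\varepsilon\chi}$. Hence $|\Delta|\le2\chi+\varepsilon$ and $\Delta^2\le9\chi$.

The $N$ samples appearing in $\Psi$ are exchangeable, so $\mathbb E\Psi(\theta)$ is the mean of the left side of (9) with $|\mathcal B|=N$. Therefore
$$|\mathbb E\Psi(\theta)-\mu|\le2u_N+\varepsilon. \tag{10}$$

*Step 2: the second moment of $\Psi$.* Write $\Psi^2$ using two independent copies of $z$, which gives $N+1$ samples in all. Let $W$ contain all of them, and define
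$$\beta_i=x^\top W^{-1}z_i,\quad\mu_i=z_i^\top\theta,\quad\Pi_{ij}=z_i^\top W^{-1}z_j,\quad q_i=1-\Pi_{ii}>0.$$
Let $W_{-j}=W-z_jz_j^\top$. The Sherman–Morrison formula gives
$$x^\top W_{-j}^{-1}z_i=\beta_i+\beta_j\Pi_{ij}/q_j,\qquad x^\top W_{-j}^{-1}x-\chi=\beta_j^2/q_j.$$
In particular, $\mathcal I=\sum_j\beta_j^2/q_j$ has mean $(N+1)(u_N-u_{N+1})$. By exchangeability,
$$\mathbb E\Psi(\theta)^2=\frac N{N+1}\,\mathbb E\sum_{i\ne j}\mu_i\mu_j\Big(\beta_i+\frac{\beta_j\Pi_{ij}}{q_j}\Big)\Big(\beta_j+\frac{\beta_i\Pi_{ij}}{q_i}\Big).$$
Expanding the product gives three sums.

By (9), the first sum satisfies
$$\sum_{i\ne j}\mu_i\mu_j\beta_i\beta_j\le(\mu-\Delta)^2\le\mu^2+13\chi+2\varepsilon.$$

The second sum is $2\sum_j(\beta_j^2/q_j)\,\mu_j\sum_{i\ne j}\Pi_{ij}\mu_i$. The definition of $W$ gives
$$\sum_{i\ne j}\Pi_{ij}\mu_i=q_j\mu_j-\beta_j\mu-\lambda z_j^\top W^{-1}\theta.$$
The absolute value of this expression is at most $1+1+2\sqrt\varepsilon\le4$. So the second sum is at most $8\mathcal I$.

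For the third sum, $0\preceq\Pi\preceq I$ implies $\sum_{j\ne i}\Pi_{ij}^2\le\Pi_{ii}-\Pi_{ii}^2\le q_i$. Therefore
$$\sum_{i\ne j}\mu_i\mu_j\frac{\beta_i\beta_j}{q_iq_j}\Pi_{ij}^2\le\sum_i\frac{\beta_i^2}{q_i^2}\sum_{j\ne i}\Pi_{ij}^2\le\mathcal I.$$

Now use $\mathbb E(\Psi-\mu)^2=\mathbb E\Psi^2-\mu^2-2\mu(\mathbb E\Psi-\mu)$ and (10) to obtain
$$\mathbb E(\Psi(\theta)-\mu)^2\le17u_N+4\varepsilon+9(N+1)(u_N-u_{N+1}). \tag{11}$$

*Step 3: adaptive rewards.* Let $\vartheta^{(N)}\in\Theta$ be the average of $\vartheta_j$ over $\mathcal B_N$. By Lemma 1(i), the vectors $(z_i)_{i\in\mathcal C_N}$ are independent of the entire history through $\mathcal B_N$. Thus (10) and (11) hold with $\theta=\vartheta^{(N)}$, by conditioning on $\vartheta^{(N)}$.

The same independence shows that, given $(z_i)_{i\in\mathcal C_N}$, the quantity $\hat\mu_N(x)-\Psi(\vartheta^{(N)})$ is an average of $m$ martingale differences. We have $\sum_i(x^\top W^{-1}z_i)^2\le\chi$, so by exchangeability each difference has second moment at most $4Nu_N$. Their average has mean zero and second moment at most $4Nu_N/m\le4u_N$. Consequently,
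$$\mathbb E\big(\hat\mu_N(x)-x^\top\vartheta^{(N)}\big)^2\le42u_N+8\varepsilon+18(N+1)(u_N-u_{N+1}).$$

*Step 4: averaging and clipping.* The distinct blocks $\mathcal B_N$ partition the epoch, and a block of size $m$ receives total weight $m/n$. Hence $\sum_N\omega_N=1$, and $\sum_N\omega_N\vartheta^{(N)}$ equals the epoch average $\bar\vartheta$.

We have $\sum_N\omega_Nu_N\le2\bar u$. Summation by parts gives $\sum_N\omega_N(N+1)(u_N-u_{N+1})\le4\bar u$. By Jensen's inequality,
$$|\mathbb E[\hat\mu(x)-x^\top\bar\vartheta]|\le4\bar u+\varepsilon,\qquad\mathbb E\big(\hat\mu(x)-x^\top\bar\vartheta\big)^2\le156\bar u+8\varepsilon.$$
Since $|x^\top\bar\vartheta|\le1$, clipping to $[-2,2]$ does not increase the squared error. By (F3), the bias after clipping is at most $43\bar u+3\varepsilon$.

Finally, average over $a'$ as in (3) and multiply by two. The average of $\bar u$ is $u$. The resulting bounds are $86u+6\varepsilon$ and $624u+32\varepsilon$. ∎

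### A.3 Proof of Lemma 3

Let $\mathcal G$ be generated by:

- the history before the epoch and all roles in the epoch;
- the trajectories with role $(\text{plain},i)$ for $i>h$;
- the pairs $(s_h,a_h)$ in episodes with role $(\text{plain},h)$.

Given the earlier history and the roles, the plain trajectories are independent draws from $\pi_t$. The functions $G_{h+1}$, $F_{t,h}$ and $\ell_{t,h}$ are $\mathcal G$-measurable, because (5) uses $b_{t-1}$.

Write $F_{t,h}=\phi^\top w$ with $\|w\|\le RM$. Given $\mathcal G$, the labels in episodes with role $(\text{plain},h)$ are independent, lie in $[0,M]$, and have means $f_j^\top w$. Before clipping, (6) equals $\bar F+\zeta$, where
$$\zeta=-\lambda x^\top\widetilde W^{-1}w+\sum_j\big(x^\top\widetilde W^{-1}f_j\big)\big(G_{h+1}(\tau_j)-f_j^\top w\big).$$
The first term has absolute value at most $M\sqrt{\varepsilon\ell}\le\ell/16+4M^2\varepsilon$. The second is centered, with variance at most $M^2\ell/4$. Thus $\mathbb E[\zeta^2\mid\mathcal G]\le\frac54M^2\ell$.

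Since $\bar F\in[0,M]$, we have $|\xi|\le\min(|\zeta|,2M^2)$. By (F3),
$$|\xi-\zeta|\le\frac{\zeta^2}{4(M^2-M)}\le\frac{\zeta^2}{3M^2}.$$
The bias bound follows from $\frac1{16}+\frac5{12}\le\frac12$. ∎

### A.4 Proof of Lemma 4

*Step 1: one state.* Fix $(h,s)$, and write $\langle\pi_t,\cdot\rangle$ for the average over actions. Define
$$Z_t^1=A_t-\hat A_t-200v_t,\qquad Z_t^2=-\xi_t-\ell_t,\qquad Z_t^3=\langle\pi_t,\xi_t+4\alpha\xi_t^2-\ell_t\rangle.$$
We have $\alpha|g_t|\le2\alpha M^2=1/(10H)$. Using $\pi_{T+1}(a|s)\le1$ and $e^y\le1+y+y^2$ in the update gives
$$\sum_tg_t(a)\le\frac{\log|\mathcal A|}\alpha+\sum_t\langle\pi_t,g_t+\alpha g_t^2\rangle. \tag{12}$$

To bound the right side, note that $g_t^2\le2\hat A_t^2+4(b_{t-1}+\bar F_t)^2+4\xi_t^2$. Also $0\le b_{t-1}+\bar F_t\le M$ and $4\alpha M\le1/H$. So (7) yields
$$\langle\pi_t,g_t+\alpha g_t^2\rangle\le2\alpha\langle\pi_t,\hat A_t^2\rangle+U_t+Z_t^3.$$
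For the left side, (7) yields
$$g_t\ge A_t+F_t+b_{t-1}-200v_t-Z_t^1-Z_t^2.$$
Substitute both bounds in (12). By (4), the bonus terms telescope to $\sum_t(b_t-b_{t-1})\le201$. With $S_h^i(s,a)=\sum_tZ_t^i$, we get
$$\sum_t\big[A_{t,h}(s,a)+F_{t,h}(s,a)-U_{t,h}(s)\big]\le\frac{\log|\mathcal A|}\alpha+201+\sum_{i=1}^3S_h^i(s,a). \tag{13}$$

*Step 2: exponential moments.* We verify (F1) with $c=20M^2$ and $\eta=4M^2\varepsilon$.

For $Z_t^1$, we have $|Z_t^1|\le206$. Lemma 2 and $v^2\le v$ give $\mathbb E_tZ_t^1\le100(\varepsilon-u)$ and $\mathbb E_t(Z_t^1)^2\le10^5(u+\varepsilon)$. These bounds suffice.

Next let $Z$ be $-\xi-\ell$ or $\xi+4\alpha\xi^2-\ell$ at a fixed action. Lemma 3 gives $4\alpha|\xi|\le0.4$ and $4\alpha\mathbb E[\xi^2\mid\mathcal G]\le\ell/4$. Hence
$$|Z|\le3M^2,\qquad\mathbb E[Z\mid\mathcal G]\le-\ell/4+4M^2\varepsilon,\qquad\mathbb E[Z^2\mid\mathcal G]\le5M^2\ell.$$
So (F1) applies conditionally on $\mathcal G$. Jensen's inequality handles the average over actions in $Z_t^3$.

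In all three cases $\mathbb E_te^{Z_t^i/c}\le e^{\varepsilon/5}$. Iterating over epochs gives
$$\mathbb E\,e^{S_h^i(s,a)/c}\le e^{T\varepsilon/5}\le2. \tag{14}$$

*Step 3: all comparators at once.* The trajectory law of any policy has density at most $|\mathcal A|^H$ with respect to that of the uniform policy. By Jensen's inequality,
$$\sup_\pi\exp\Big(\frac1{3Hc}\,\mathbb E_\pi\sum_{h,i}S_h^i(s_h,a_h)\Big)\le\frac{|\mathcal A|^H}{3H}\,\mathbb E_{\rm unif}\sum_{h,i}e^{S_h^i(s_h,a_h)/c}.$$
By (14), the right side has mean at most $2|\mathcal A|^H$. Thus, with probability at least $1-\delta/4$, every $\pi$ satisfies
$$\mathbb E_\pi\sum_{h,i}S_h^i\le3Hc\log(8|\mathcal A|^H/\delta).$$
The performance difference identity gives $\mathbb E_\pi\sum_hA_{t,h}=J(\pi;\bar r_t)-J(\pi_t;\bar r_t)$. Telescoping over $h$ gives $\mathbb E_\pi\sum_h(F_{t,h}-U_{t,h})=-\mathbb E_{\rho_0}U_{t,1}$. Summing (13) along a trajectory of $\pi$ therefore shows that
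$$\sum_t\big[J(\pi;\bar r_t)-J(\pi_t;\bar r_t)\big]\le\sum_t\mathbb E_{\rho_0}U_{t,1}+CH^4\iota. \tag{15}$$

*Step 4: the cost of the bonuses.* By (5),
$$\mathbb E_{\rho_0}U_{t,1}\le e\sum_h\mathbb E_{\pi_t}[b_{t-1,h}+M\ell_{t,h}].$$
Since $\alpha|g|\le1/(10H)$, the trajectory likelihood ratio of $\pi_t$ to $\pi_{t-1}$ is at most $e^{1/5}$. Shift the epoch index in the bonus term and use $\hat A^2\le2A^2+2(\hat A-A)^2$. This gives
$$\sum_t\mathbb E_{\rho_0}U_{t,1}\le14\alpha\sum_t\mathcal V_t+\sum_tZ_t,$$
where
$$Z_t=\sum_h\mathbb E_{\pi_t}\big[700v_{t,h}+14\alpha(\hat A_{t,h}-A_{t,h})^2+3M\ell_{t,h}\big]\in[0,5HM].$$
Lemmas 1(iii) and 2 give $\mathbb E_tZ_t\le10H^2M\gamma/n+H\varepsilon$. Apply (F2) with $\delta'=\delta/4$ and substitute in (15). ∎

### A.5 Proof of Lemma 5

Fix $t$ and $h$. The Vovk–Azoury–Warmuth theorem [26, 2] concerns the predictions $\hat y_j=z_j^\top W_{[j-1]}(z_j)^{-1}\sum_{i<j}Y_iz_i$. For every sequence with $|Y_j|\le2$ and every $w$, it states that
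$$\sum_j(\hat y_j-Y_j)^2\le\sum_j(z_j^\top w-Y_j)^2+\lambda\|w\|^2+4\Gamma,\qquad\Gamma=\log\det\Big(I+\lambda^{-1}\sum_jz_jz_j^\top\Big).$$
It applies here in the finite-dimensional span of the $z_j$. Replacing $\hat y_j$ by $[\hat y_j]_2=4p_j$ only decreases the left side. Take $w=\bar\vartheta/2$ and expand the squares:
$$8\sum_jp_jY_j\ge\bar\vartheta^\top\sum_jY_jz_j-\frac14\sum_j(z_j^\top\bar\vartheta)^2-\varepsilon-4\Gamma. \tag{16}$$
Since $\bar\vartheta$ depends on the data, we control both sums uniformly over $\Theta$. Let $\Lambda=\lambda I+n\Sigma$ and $D=n\bar\vartheta^\top\Sigma\bar\vartheta$. By (8), both $\mathbb E_t\Gamma$ and $n\operatorname{tr}(\Lambda^{-1}\Sigma)$ are at most $\gamma$.

*The linear term.* By Lemma 1(i), $\zeta=\sum_j(Y_jz_j-\Sigma\vartheta_j)$ is a sum of martingale differences. Hence $\mathbb E_t\|\zeta\|_{\Lambda^{-1}}^2\le4\gamma$. Also,
$$\bar\vartheta^\top\sum_jY_jz_j=D+\bar\vartheta^\top\zeta\ge D-\tfrac14\|\bar\vartheta\|_\Lambda^2-\|\zeta\|_{\Lambda^{-1}}^2\ge\tfrac34D-\varepsilon-\|\zeta\|_{\Lambda^{-1}}^2.$$

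*The quadratic term.* Let
$$\Xi=\sup_{\theta\in\Theta}\Big[\sum_j(z_j^\top\theta)^2-2n\theta^\top\Sigma\theta\Big]\ge0,$$
and let $\sigma_j$ be independent fair signs. The contraction principle of [18] states that, for an $L$-Lipschitz function $\varphi$ and any function $\psi$,
$$\mathbb E_\sigma\sup_\theta\Big[\psi(\theta)+\sum_j\sigma_j\varphi(z_j^\top\theta)\Big]\le\mathbb E_\sigma\sup_\theta\Big[\psi(\theta)+L\sum_j\sigma_jz_j^\top\theta\Big].$$
The square is $2$-Lipschitz on $[-1,1]$. Symmetrization followed by contraction gives
$$\begin{aligned}\mathbb E_t\Xi&\le2\,\mathbb E_t\sup_{\theta\in\Theta}\Big[\sum_j\sigma_j(z_j^\top\theta)^2-\frac n2\theta^\top\Sigma\theta\Big]\\&\le2\,\mathbb E_t\sup_\theta\Big[2\sum_j\sigma_jz_j^\top\theta-\frac12\|\theta\|_\Lambda^2\Big]+4\varepsilon\\&=4n\operatorname{tr}(\Lambda^{-1}\Sigma)+4\varepsilon\le4\gamma+4.\end{aligned}$$

*Combining the bounds.* Inequality (16) becomes
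$$8\sum_jp_jY_j\ge\frac D4-\Big(2\varepsilon+\|\zeta\|_{\Lambda^{-1}}^2+\frac\Xi4+4\Gamma\Big).$$
The bracket is nonnegative and has conditional mean at most $12\gamma$. The two candidate actions are independent and the role has probability $1/(2H)$, so $D=\frac n{4H}\mathbb E_{\pi_t}A_{t,h}^2$.

Summing over $h$, we find that
$$Z_t=\Big(\frac n{128H}\mathcal V_t-\sum_{j,h}p_{j,h}Y_{j,h}\Big)_+$$
satisfies $\mathbb E_tZ_t\le2H\gamma$. Each episode contributes to at most one step and $|pY|\le1$, so $Z_t\le2n$. By (F2), with probability at least $1-\delta/4$,
$$\sum_tZ_t\le4H\gamma T+2n\log(4/\delta).$$

By Lemma 1(ii) and the Azuma–Hoeffding inequality, with probability at least $1-\delta/4$ the left side of Lemma 5 is at least $\sum_{k,h}p_{k,h}Y_{k,h}-\sqrt{2K\log(4/\delta)}$. The last two bounds prove the lemma. ∎

### A.6 A Sufficient Condition for (A.1.4)

Let $\Lambda_i=I+\sum_{j\le i}\phi_j\phi_j^\top$. Choose $\phi_i$ so that $\|\phi_i\|^2_{\Lambda_{i-1}^{-1}}$ is at least $3/4$ of its supremum over all features. Since $y\le\frac32\log(1+y)$ on $[0,1]$,
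$$m\sup_\phi\|\phi\|^2_{\Lambda_m^{-1}}\le2\log\det\Lambda_m\le2\gamma_m.$$
For $\Sigma_\nu=\mathbb E_\nu[\phi\phi^\top]$, it follows that
$$\log\det(I+m\Sigma_\nu)\le\log\det\Lambda_m+m\operatorname{tr}(\Lambda_m^{-1}\Sigma_\nu)\le3\gamma_m.\qquad\blacksquare$$
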